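# A Rank-Independent Error Floor for Limits of Factor Relaxation with Latent Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank optimal transport (OT) replaces a transport plan by a product of thin factors. The algorithm *Factor Relaxation with Latent Coupling* (FRLC) of Halmos et al. (2024) optimizes these factors through three decoupled OT problems. We prove lower bounds for balanced FRLC with exactly solved sub-problems and any fixed, finite inner-marginal penalty $\tau$.

For the squared Euclidean cost and any two distinct densities with finite second moments, every convergent run on sufficiently accurate discretizations ends a fixed amount above the optimal cost. This floor holds for all ranks, positive initializations, penalties and non-summable step sizes. For $\mathcal N(0,I)$ and $\mathcal N(t,I)$, whose optimal cost is $|t|^2$, the smallest asymptotic excess lies between $2|t|/(2+|t|)$ and $2$ in every dimension.

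We also give two examples that do not assume convergence. On separated datasets on the line, FRLC sends every totally positive initialization to the independent coupling, even one arbitrarily close to optimal. On a fixed $3\times3$ instance, for every $\tau$ and every constant step size at most one, its stationarity criterion stays bounded away from zero on an open set of initializations.

## 1 Introduction

Optimal transport aligns two datasets through a coupling of least cost. Storing this coupling takes quadratic space, which led Forrow et al. (2019) and Scetbon et al. (2021) to study couplings of small nonnegative rank. The rank is meant to control accuracy. The rank-constrained optimum approaches the OT cost as the rank grows (Scetbon and Cuturi, 2022), and equals it at full rank.

Halmos et al. (2024) solve the low-rank problem using the latent coupling (LC) factorization of Lin et al. (2021). Their algorithm, FRLC, updates a soft clustering of each dataset separately and then reconnects the two clusterings by a small balanced OT problem. It needs only Sinkhorn-type iterations. They state an $O(1/N)$ stationarity guarantee, and they list two directions for further work: a stronger notion of convergence, and an understanding of the case where a Monge map exists.

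Later work has mostly developed other solvers. Schmidt et al. (2026) reduce low-rank OT to clustering within constant factors, and give examples on which their reduction loses factors approaching $2$ and $3$. Jawanpuria and Mishra (2026) develop Riemannian methods. Hu (2026) proves a stationarity rate for mirror descent on factors with a shared inner marginal. On the negative side, Marks et al. (2026) report period-two oscillations of mirror descent for entropic Gromov–Wasserstein problems. We know of no earlier lower bound for FRLC.

**Contributions.** We show that decoupling has a price that no choice of rank removes. All results concern balanced FRLC with exact sub-problems and fixed finite $\tau$.

First, for the squared Euclidean cost and densities with finite second moments, limits of FRLC can approach the OT cost **if and only if the two densities are equal** (Theorem 3.5). For small smooth displacements, the cost of a limit is at least of first order in the displacement, while the OT cost is of second order. The ratio is therefore unbounded, even at full rank.

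Second, we determine, up to ties, when full-rank FRLC can recover a unique optimal assignment. The assignment must match mutual nearest neighbors (Proposition 3.3).

Third, we construct runs that start near the optimum and converge to the independent coupling (Theorem 4.1), and runs that never become stationary (Theorem 4.2). The latter show that, for fixed $\tau$, the stationarity guarantee of FRLC does not hold at any rate.

Our proofs use several classical ideas. Proposition 3.2 adapts the argument that a convergent interior orbit of replicator dynamics ends at a Nash equilibrium (Hofbauer and Sigmund, 1998). Theorem 4.1 uses total positivity (Karlin, 1968). Theorem 4.2 embeds in FRLC an excitatory–inhibitory oscillator of the kind studied by Wilson and Cowan (1972).

## 2 Background

**Wasserstein OT.** Let $a\in\mathbb R^n$ and $b\in\mathbb R^m$ be positive probability vectors on points $x_i$ and $y_j$, and let $\Pi_{a,b}$ be the set of their couplings. For a cost matrix $C$, put
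$$\mathrm W=\min_{P\in\Pi_{a,b}}\langle C,P\rangle,\qquad \Omega=\max_{i,j}C_{ij}-\min_{i,j}C_{ij}.$$
For measures on $\mathbb R^d$ with finite second moments, $\mathrm W(\mu,\nu)$ denotes the optimal cost for $|x-y|^2$. This is the squared 2-Wasserstein distance.

**Latent couplings.** An LC factorization consists of $Q\in\mathbb R_+^{n\times r_1}$ with $Q\mathbf 1=a$, $R\in\mathbb R_+^{m\times r_2}$ with $R\mathbf 1=b$, and $T\in\Pi_{g,h}$. Here $g=Q^{\mathrm T}\mathbf 1$ and $h=R^{\mathrm T}\mathbf 1$ are the *inner marginals*. Define probability vectors
$$q_k=Q_{\cdot k}/g_k,\qquad p_l=R_{\cdot l}/h_l,\qquad \bar p_k=\sum_l T_{kl}\,p_l/g_k .$$
Thus $q_k$ is a source cluster and $\bar p_k$ is its destination. The plan is
$$P=Q\operatorname{diag}(1/g)\,T\operatorname{diag}(1/h)R^{\mathrm T}=\sum_k g_k\,q_k\bar p_k^{\mathrm T}.$$
The gradients of $\langle C,P\rangle$ in $Q$ and $T$ are
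$$G_{ik}=(C\bar p_k)_i-q_k^{\mathrm T}C\bar p_k,\qquad M_{kl}=q_k^{\mathrm T}Cp_l. \tag{1}$$
The gradient $G'$ in $R$ is obtained from $G$ by exchanging the two datasets.

**The FRLC iteration.** A superscript $+$ denotes the next iterate. Algorithm 1 of Halmos et al. (2024) sets
$$Q^+=\operatorname*{arg\,min}_{\tilde Q\ge0,\ \tilde Q\mathbf 1=a}\ \langle G,\tilde Q\rangle+\tfrac1\gamma\mathrm{KL}(\tilde Q\,\|\,Q)+\tau\,\mathrm{KL}(\tilde Q^{\mathrm T}\mathbf 1\,\|\,g),$$
and simultaneously updates $R$ in the same way using $G'$. Then $T^+$ is the diagonal scaling of $T\odot\exp(-\gamma' M^+)$ that lies in $\Pi_{g^+,h^+}$. The new factor $Q^+$ is characterized by
$$Q^+_{ik}\ \propto\ Q_{ik}\exp\big(-\gamma(G_{ik}+\tau w_k)\big),\qquad w_k=\log(g_k^+/g_k), \tag{2}$$
with row $i$ normalized to sum to $a_i$.

A *run* is an infinite sequence of these updates from entrywise positive factors, with fixed $\tau\in[0,\infty)$ and positive steps $\gamma_s,\gamma'_s$ such that $\sum_s\gamma_s=\infty$. Halmos et al. use two step rules. Their analysis uses *constant* steps $\gamma_s=\gamma_s'=\gamma$. Their algorithm uses *normalized* steps, with $\gamma_s=\gamma/\max(\|G\|_\infty,\|G'\|_\infty)$. Both rules are non-summable, since $\|G\|_\infty,\|G'\|_\infty\le\Omega$.

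For constant steps, put $\kappa=\gamma\tau$. Equation (2) then gives
$$S_{ikl}:=\log\frac{Q_{ik}}{Q_{il}}+\kappa\log\frac{g_k}{g_l},\qquad S^+_{ikl}=S_{ikl}+\gamma\,(G_{il}-G_{ik}). \tag{3}$$
We write $S'_{jkl}$ for the corresponding quantities for $R$.

**The stationarity criterion.** FRLC stops when
$$\Delta_s=\gamma_s^{-2}\big(\|Q^+-Q\|_F^2+\|R^+-R\|_F^2+\|T^+-T\|_F^2\big)$$
is small. Proposition 3.4 of Halmos et al. (2024) states that $\min_{s<N}\Delta_s=O(1/N)$ for a suitably small constant step.

## 3 The error floor of factor relaxation

### 3.1 Limits of FRLC

**Definition 3.1 (FRLC limit).** A plan is an *FRLC limit* if it is the limit of the plans along a run whose factors $(Q,R,T)$ converge. A source cluster $k$ *survives* if its limiting mass $g_k$ is positive.

Some clusters may vanish in the limit. The others satisfy a rigid condition.

**Proposition 3.2.** *At an FRLC limit, for any cost, let $u_i=\min_l G_{il}$, where $l$ ranges over surviving clusters. Then $Q_{ik}>0$ implies $G_{ik}=u_i$. Consequently, for all surviving $k$ and $l$,*
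$$\langle q_k,u\rangle=0\qquad\text{and}\qquad q_k^{\mathrm T}C\bar p_k\le q_l^{\mathrm T}C\bar p_k. \tag{4}$$

Each destination is therefore served by its nearest source cluster. The Karush–Kuhn–Tucker conditions of the low-rank problem are different. They compare $G_{ik}+\alpha_k$ across $k$, where $\alpha$ is the multiplier of the constraint $T\mathbf 1=Q^{\mathrm T}\mathbf 1$. Factor relaxation omits this multiplier. The penalty cannot supply it, because $\tau w_k\to0$ whenever $g_k$ has a positive limit.

This already restricts FRLC at full rank. In the next result, convergence of the factors is not assumed.

**Proposition 3.3.** *Let $n=m=r_1=r_2\ge2$, let $a,b$ be uniform, and suppose $I/n$ is the unique optimal plan.*

*(a) If some run with constant or normalized steps has cost tending to $\mathrm W$, then $C_{kk}\le\min(C_{ik},C_{ki})$ for all $i\ne k$.*

*(b) If all these inequalities are strict, then for every constant step and every $\tau$, the factors converge to $(I/n,I/n,I/n)$ from a nonempty open set of initializations.*

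### 3.2 A lower bound at every rank

We now take the squared Euclidean cost and give FRLC every advantage, including the choice of discretization.

**Definition 3.4 (Best limiting cost).** For probability measures $\mu,\nu$ on $\mathbb R^d$ with finite second moments, let
$$\mathrm W_{\mathrm{FR}}(\mu,\nu)=\lim_{\delta\downarrow0}\ \inf\ \langle C,P\rangle .$$
The infimum is over all finitely supported $\mu',\nu'$ with $\mathrm W(\mu,\mu')<\delta$ and $\mathrm W(\nu,\nu')<\delta$, and all FRLC limits $P$ between them. All ranks, initializations, penalties and step sequences of a run are allowed.

Clearly $\mathrm W_{\mathrm{FR}}\ge\mathrm W$. If FRLC limits were replaced by global minimizers of the low-rank problem, equality would always hold.

**Theorem 3.5.** *Let $\mu,\nu$ have finite second moments, and let $\mu$ have a density $f$.*

*(a) If $\nu$ also has a density, then $\mathrm W_{\mathrm{FR}}(\mu,\nu)=\mathrm W(\mu,\nu)$ if and only if $\mu=\nu$.*

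*(b) Let $\psi$ be smooth and compactly supported in an open set where $f$ is positive and $C^1$. Put $L\psi=\operatorname{div}(f\nabla\psi)/f$. Then*
$$\Big|\int\psi\,d(\nu-\mu)\Big|\le\Big(\|L\psi\|_\infty+\tfrac12\sup_x\|\nabla^2\psi(x)\|_{\mathrm{op}}\Big)\,\mathrm W_{\mathrm{FR}}(\mu,\nu).$$

*(c) If $\mu=\mathcal N(0,I_d)$ and $\nu=\mathcal N(t,I_d)$, so that $\mathrm W(\mu,\nu)=|t|^2$, then*
$$\frac{2|t|}{2+|t|}\ \le\ \mathrm W_{\mathrm{FR}}(\mu,\nu)-\mathrm W(\mu,\nu)\ \le\ 2 .$$

To interpret (b), fix a nonzero $\psi$ and let $\nu_\varepsilon$ be the image of $\mu$ under $x\mapsto x+\varepsilon\nabla\psi(x)$. Then $\mathrm W(\mu,\nu_\varepsilon)=O(\varepsilon^2)$, while
$$\int\psi\,d(\nu_\varepsilon-\mu)=\varepsilon\int|\nabla\psi|^2d\mu+O(\varepsilon^2).$$
Hence $\mathrm W_{\mathrm{FR}}\ge c\sqrt{\mathrm W}$ for small $\varepsilon$, with $c=c(\mu,\psi)>0$.

The bounds in (c) match as $|t|\to\infty$. An excess of $2$ is what one pays for coupling the two coordinates along $t$ independently.

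The reason for the floor is that $u$ acts as a Kantorovich potential: its gradient is proportional to the mean displacement. By (4), it also has mean zero on every cluster. If the clusters became small, $u$ would vanish and no mass could move. The proofs are in Appendix A.

## 4 Examples

### 4.1 Collapse to the independent coupling

Suppose that $n\ge2$ and that
$$B_{ij}:=C_{ij}-C_{i+1,j}\quad\text{is positive and nondecreasing in } j. \tag{5}$$
This holds for $C_{ij}=|x_i-y_j|^p$ with $p\ge1$ and separated points
$$x_1<\dots<x_n\le y_1<\dots<y_m.$$
A positive matrix is *totally positive of order two* ($\mathrm{TP}_2$) if all its $2\times2$ minors are nonnegative.

**Theorem 4.1.** *(a) Assume (5). For any ranks and any $\tau$, consider a run with constant or normalized steps whose initial factors are $\mathrm{TP}_2$. Then its plans converge to $ab^{\mathrm T}$, which costs at least as much as every iterate.*

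*(b) For the squared Euclidean cost on separated points, every FRLC limit, from any initialization, has the same cost as $ab^{\mathrm T}$.*

The initializations in (a) can be arbitrarily good. Take $r_1=n$ and $r_2=m$. Let $Q\in\Pi_{a,a}$ and $R\in\Pi_{b,b}$ be scalings of the kernel $e^{-(i-k)^2/\varepsilon}$, and let $T\in\Pi_{a,b}$ be the scaling of $e^{-C/\varepsilon}$. These entropic plans are $\mathrm{TP}_2$, and the initial cost tends to $\mathrm W$ as $\varepsilon\downarrow0$. The theorem is proved in Appendix B.

### 4.2 Runs that never become stationary

For small $\varepsilon>0$, consider
$$a=b=\begin{pmatrix}\frac13-\frac32\varepsilon\\[2pt] \frac23-\frac12\varepsilon\\[2pt] 2\varepsilon\end{pmatrix},\qquad 
C=\begin{pmatrix}17&9&13+\frac{147}2\varepsilon\\ 3&10&0\\ 5-\frac{75}2\varepsilon&10&2\end{pmatrix}. \tag{6}$$

**Theorem 4.2.** *There is a fixed $\varepsilon>0$ for which the following holds on (6) with $r_1=r_2=2$. For every constant step $\gamma\in(0,1]$ and every $\tau\in[0,\infty)$, there is a nonempty open set of initializations from which all inner marginals stay at least $1/4$ and*
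$$\inf_{s\ge0}\Delta_s>0 .$$
*At rank three, the same conclusion holds for an initialization with uniform inner marginals.*

The example can be made geometric. For large $K$, the matrix
$$\frac12\begin{pmatrix}KI&-C\\-C^{\mathrm T}&KI\end{pmatrix}$$
is the Gram matrix of points in $\mathbb R^6$ with $|x_i-y_j|^2=C_{ij}+K$. Adding $K$ to the cost does not change a run with constant steps.

Halmos et al. (2024) take $\tau$ large to keep the inner marginals away from zero, which makes the objective smooth. That property holds throughout our runs. The difficulty lies in their general descent result (their Proposition 3.3), which assumes a product feasible set. The constraint $T\in\Pi_{g,h}$ couples the blocks. Theorem 4.2 is proved in Appendix C.

## 5 Discussion

Table 1 compares the assumptions of the lower bounds.

| Result | Instances | Initialization | Factors assumed to converge | Conclusion |
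|---|---|---|---|---|
| Prop. 3.3 | Unique optimal assignment, not by mutual nearest neighbors | Any | No | Cost at rank $n$ does not tend to $\mathrm W$ |
| Thm. 3.5 | Distinct densities, quadratic cost | Any | Yes | Error floor at every rank |
| Thm. 4.1(a) | Costs satisfying (5) | $\mathrm{TP}_2$ | No | $P\to ab^{\mathrm T}$ |
| Thm. 4.2 | Instance (6) | An open set | No | $\inf_s\Delta_s>0$ |

*Table 1: Lower bounds for balanced FRLC with exact sub-problems and fixed finite $\tau$.*

These results concern long runs, and they do not contradict the good performance reported after a limited number of iterations. By Lemma A.1, each $\log g_k$ changes by at most $2(r_1-1)\Omega/\tau$ per step. A large penalty therefore slows the drift of the inner marginals, although it does not alter condition (4). Variants that hold the inner marginals exactly fixed, as in the sub-problem of Halmos et al. (2025), are outside our results.

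Three questions remain. We have not determined the order of the Gaussian floor as $t\to0$. We do not know whether Theorem 3.5 extends to the long-run cost of non-convergent runs. Finally, it would be useful to know whether passing the dual potentials of the $T$-step to the factor steps gives a convergent method that is still decoupled.

## 6 Conclusion

The LC factorization can represent an optimal plan, but the limits of factor relaxation must also satisfy a nearest-neighbor condition. For the quadratic cost and distinct densities, this condition keeps the cost away from the optimum at every rank. Making these limits consistent requires a change to the update itself.

## A Proofs for the error floor

### A.1 Finite datasets

*Proof of Proposition 3.2.* Let $k$ survive. Then $q_k$ converges and $w_k\to0$. The destination $\bar p_k$ also converges. Indeed, each term $T_{kl}p_l$ converges if $h_l$ has a positive limit, and it tends to zero otherwise because $T_{kl}\le h_l$. Hence $G_{\cdot k}$ converges.

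Suppose $G_{ik}>G_{il}$ in the limit, with $k$ and $l$ surviving. By (2), there is $c>0$ such that $\log(Q_{ik}/Q_{il})$ eventually decreases by at least $c\gamma_s$ at each step $s$. Thus $Q_{ik}\to0$, which proves the first assertion.

By (1), it follows that $\langle q_k,u\rangle=\langle q_k,G_{\cdot k}\rangle=0$. Finally, $\langle q_l,G_{\cdot k}\rangle\ge\langle q_l,u\rangle=0$ is the inequality in (4). ∎

**Lemma A.1.** *At every step, $\tau|w_k-w_l|$ and $\tau|w_k|$ are at most $2(r_1-1)\Omega$. Moreover, $|\log(Q^+_{ik}/Q_{ik})|\le2r_1\gamma\Omega$.*

*Proof.* Sort the numbers $\tau w_k$. Suppose two consecutive values differ by more than $2\Omega$, and let $A$ be the set of indices above this gap.

In every row, (2) multiplies the entries in $A$ by smaller factors than all the others. So the total mass of $A$ decreases. But $g_k^+/g_k$ is larger on $A$ than off $A$, so the total mass of $A$ increases. This contradiction bounds $\tau|w_k-w_l|$.

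The bound on $\tau|w_k|$ follows from $\min_k w_k\le0\le\max_k w_k$. Finally, the factors $Q^+_{ik}/Q_{ik}$ in one row have weighted mean one, and their ratios are at most $e^{2r_1\gamma\Omega}$. ∎

*Proof of Proposition 3.3.* (a) By uniqueness, $P\to I/n$. Any subsequential limit of $(g_k,q_k,\bar p_k)_k$ writes $I/n$ as a sum of $n$ nonnegative matrices of rank at most one. Each summand is supported on at most one diagonal entry. Hence $g_k=1/n$ and $q_k=\bar p_k=\delta_{\pi(k)}$ for a permutation $\pi$.

In particular, $\|G\|_\infty\to\max_{i,k}|C_{ik}-C_{kk}|$. This is positive, since otherwise all plans have equal cost. The steps $\gamma_s$ are therefore bounded under either rule.

By Lemma A.1, $Q$ cannot jump between small neighborhoods of different scaled permutation matrices. After relabeling, $Q\to I/n$, $w\to0$ and $G_{ik}\to C_{ik}-C_{kk}$. If $C_{ik}<C_{kk}$, then (2) gives $Q_{ii}/Q_{ik}\to0$, a contradiction. The same argument for $R$ gives $C_{ki}\ge C_{kk}$.

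(b) Let $\ell$ be the minimum of the following quantities:

- $S_{iik}$ and $S'_{iik}$, for $i\ne k$;
- $\sum_k\log(T_{kk}/T_{k\pi(k)})$, for permutations $\pi\ne\mathrm{id}$.

We claim that feasible factors with $\ell\to\infty$ tend to $(I/n,I/n,I/n)$. We have
$$Q_{ik}\le e^{-\ell}(g_i/g_k)^\kappa/n\qquad(i\neq k).$$
Applying this to the heaviest cluster gives $\max_k g_k\le 1/n+e^{-\ell}$. So $g\to\mathbf 1/n$, and the same inequality gives $Q\to I/n$. Likewise $R\to I/n$. Any limit of $nT$ is doubly stochastic, and its support contains no permutation other than the identity. By Birkhoff's theorem it equals $I$.

Near this triple, the increments of the quantities defining $\ell$ are close to
$$\gamma(C_{ik}-C_{kk}),\qquad \gamma(C_{ki}-C_{kk}),\qquad \gamma\sum_k(C_{k\pi(k)}-C_{kk}).$$
For the third increment, we use that the first two keep $Q^+$ and $R^+$ near $I/n$. All three are positive. Once $\ell$ is large enough, it therefore increases by a fixed amount at each step.

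The condition that $\ell$ be large is open. It is met when all three factors equal $(1-\varepsilon)I/n+\varepsilon\mathbf 1\mathbf 1^{\mathrm T}/n^2$ with $\varepsilon$ small. ∎

### A.2 Passing to the continuum

The next lemma removes all reference to the rank.

**Lemma A.2.** *Let $\mu,\nu$ have finite second moments, and let $\mu$ have a density. Let $O$ be the interior of the convex hull of $\operatorname{supp}\mu$. There are a coupling $(X,Y)$ of $\mu,\nu$ and a locally Lipschitz function $u:O\to\mathbb R$ such that $\mathbb E|X-Y|^2=\mathrm W_{\mathrm{FR}}(\mu,\nu)$ and*
$$\mathbb E|u(X)|\le2\,\mathbb E|X-Y|^2,\qquad \mathbb E[u(X)\mid Y]=0,\qquad \nabla u(X)=2\,\mathbb E[X-Y\mid X]. \tag{7}$$

*Proof.* **A single FRLC limit.** Draw $K\sim g$. Given $K$, draw $X\sim q_K$ and $Y\sim\bar p_K$ independently. Then $(X,Y)$ has law $P$. For $z\in\mathbb R^d$, define
$$u(z)=\min_{k\text{ surviving}}\Big(\mathbb E\big[|z-Y|^2\mid K=k\big]-\mathbb E\big[|X-Y|^2\mid K=k\big]\Big).$$
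At $z=x_i$, the $k$-th term is $G_{ik}$. By Proposition 3.2, the minimum at $z=X$ is attained by $k=K$. Therefore
$$u(X)=\mathbb E\big[|X-Y|^2\mid X,K\big]-\mathbb E\big[|X-Y|^2\mid K\big]. \tag{8}$$
This gives the first property in (7). It also gives $\mathbb E[u(X)\mid K]=0$, and conditional independence then gives the second property.

The function $\phi(z)=(|z|^2-u(z))/2$ is a maximum of affine functions with slopes $\mathbb E[Y\mid K=k]$. Hence $\phi$ is convex and $\mathbb E[Y\mid K]\in\partial\phi(X)$. Averaging over $K$ given $X$ yields
$$\mathbb E[Y\mid X]\in\partial\phi(X). \tag{9}$$

**Compactness.** Choose FRLC limits whose marginals tend to $\mu,\nu$ in the 2-Wasserstein distance and whose costs tend to $\mathrm W_{\mathrm{FR}}(\mu,\nu)$. Denote the associated objects by $X_N,Y_N,u_N,\phi_N$.

By tightness and Skorokhod's representation, along a subsequence we may assume $(X_N,Y_N)\to(X,Y)$ almost surely. Second moments converge, so the convergence also holds in $L^2$. In particular, $\mathbb E|X-Y|^2=\mathrm W_{\mathrm{FR}}(\mu,\nu)$.

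Conditional expectations of a uniformly integrable family are uniformly integrable. By (8), the families $u_N(X_N)$ and $\phi_N(X_N)$ are therefore uniformly integrable.

Consider an open ball centered in $\operatorname{supp}\mu$. For large $N$, it contains $X_N$ with probability bounded below. By Markov's inequality, it contains a data point at which both $\phi_N$ and the subgradient (9) are bounded independently of $N$. One such point gives an affine minorant of $\phi_N$ with bounded coefficients.

Every point of $O$ has a neighborhood inside the convex hull of finitely many points of $\operatorname{supp}\mu$, even after those points are moved slightly. Convexity therefore bounds $\phi_N$ from above on that neighborhood, uniformly for large $N$.

A pointwise bounded sequence of convex functions on an open convex set has a locally uniformly convergent subsequence (Rockafellar, 1970, Theorem 10.9). Let $\phi$ be the limit on $O$, and put $u(z)=|z|^2-2\phi(z)$.

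**The limit.** Since $\mu$ has a density and the boundary of a convex set is Lebesgue-null, $X\in O$ almost surely. Thus $u_N(X_N)\to u(X)$ almost surely and in $L^1$. The first property in (7) passes to the limit. So does the second, by testing against bounded continuous functions of $Y_N$.

For $z\in O$ and bounded continuous $\chi\ge0$, passing to the limit in (9) gives
$$\mathbb E\Big[\chi(X)\big(\phi(z)-\phi(X)-\langle Y,z-X\rangle\big)\Big]\ge0 .$$
Taking $z$ in a countable dense set shows that $\mathbb E[Y\mid X]\in\partial\phi(X)$ almost surely. Convex functions are differentiable almost everywhere, so the third property follows. ∎

### A.3 Proof of Theorem 3.5

Take $X,Y,u$ from Lemma A.2.

**Part (a).** Suppose $\mathrm W_{\mathrm{FR}}=\mathrm W$. Then $(X,Y)$ is an optimal coupling. By Brenier's theorem (Brenier, 1991), an optimal quadratic coupling whose first marginal has a density is induced by a map. Applying this in both directions, $X$ is a function of $Y$ and $Y$ is a function of $X$.

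By (7), $u(X)=\mathbb E[u(X)\mid Y]=0$ almost surely. The gradient of a locally Lipschitz function vanishes almost everywhere on its zero set. Hence $0=\nabla u(X)=2(X-Y)$, and $\mu=\nu$.

Conversely, let $\mu=\nu$. Approximate both by the same uniform measure on distinct points. By Proposition 3.3(b), there is an FRLC limit of cost zero.

**Part (b).** Equation (7) and integration by parts give
$$\mathbb E\langle\nabla\psi(X),Y-X\rangle=-\tfrac12\int\langle\nabla\psi,\nabla u\rangle f\,dx=\tfrac12\,\mathbb E\big[u(X)L\psi(X)\big].$$
The absolute value of the right side is at most $\|L\psi\|_\infty\,\mathbb E|X-Y|^2$. By Taylor's theorem, the left side differs from $\mathbb E[\psi(Y)-\psi(X)]$ by at most $\frac12\sup_x\|\nabla^2\psi(x)\|_{\mathrm{op}}\,\mathbb E|X-Y|^2$.

**Part (c), lower bound.** By (a), we may assume $t\ne0$. Put $e=t/|t|$ and
$$\mathcal E=\mathrm W_{\mathrm{FR}}-|t|^2=\mathbb E|X+t-Y|^2 .$$
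The variables $U=\langle X,e\rangle$ and $V=\langle Y-t,e\rangle$ are standard normal. If $\rho$ is their correlation, then
$$\mathcal E\ge\mathbb E(U-V)^2=2(1-\rho)\ge1-\rho^2. \tag{10}$$

We use two standard facts (see Bakry et al., 2014). If $X$ is standard Gaussian and $u$ is locally Lipschitz with $\nabla u(X)\in L^2$, then
$$\operatorname{Var}u(X)\le\mathbb E|\nabla u(X)|^2,\qquad \mathbb E[Xu(X)]=\mathbb E\nabla u(X).$$
Together with (7), they give
$$\mathbb E\,u(X)^2\le4(|t|^2+\mathcal E),\qquad \mathbb E[Uu(X)]=-2|t|,\qquad \mathbb E[Vu(X)]=0 .$$
By the Cauchy–Schwarz inequality,
$$4|t|^2=\big(\mathbb E[(U-\rho V)u(X)]\big)^2\le4(1-\rho^2)(|t|^2+\mathcal E).$$
Rearranging and using (10) gives $\rho^2|t|^2\le(1-\rho^2)\mathcal E\le\mathcal E^2$. Hence
$$\mathcal E\ge\rho|t|\ge(1-\mathcal E/2)|t|,$$
which is the claimed bound.

**Part (c), upper bound.** Discretize $\mu$ as a product $\alpha\otimes\beta$. Here $\alpha$ is finitely supported on $\mathbb Re$, and $\beta$ is uniform on distinct points of $e^\perp$. Discretize $\nu$ by the translate of this product.

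Use constant steps and factors $Q=\alpha\otimes\hat Q$ and $R=\alpha\otimes\hat R$, where $(\hat Q,\hat R,T)$ is an LC factorization from $\beta$ to itself. The cost is a sum over the two components. By (1), the component along $e$ adds only row constants to $G$ and $G'$, and a constant to $M$.

The product form is therefore preserved, and $(\hat Q,\hat R,T)$ follows FRLC from $\beta$ to itself. By Proposition 3.3(b), some such run converges to cost zero; for $d=1$ this is trivial. The full limit has cost $|t|^2+2\operatorname{Var}\alpha$, which tends to $|t|^2+2$ as the discretization is refined. ∎

## B Proof of collapse

We first prove Theorem 4.1(a). The main task is to show that $Q$ converges. For $1\le i<n$, define
$$H_k(i)=\sum_{i'\le i}q_k(i'),\qquad \beta_{ik}=(B\bar p_k)_i\ \ge\ \beta_-:=\min_{i,j}B_{ij}>0 .$$
Summation by parts in (1) gives
$$G_{ik}=\sum_{j=1}^{n-1}\beta_{jk}\big(\mathbf 1[i\le j]-H_k(j)\big). \tag{11}$$
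In particular, $G_{ik}-G_{i+1,k}=\beta_{ik}$, so $\|G\|_\infty\ge\beta_-/2$. Under either step rule, the $\gamma_s$ therefore lie in a compact subset of $(0,\infty)$. Constants in $O(\cdot)$ below may depend on the run but not on $s$.

### B.1 Total positivity is preserved

The $\mathrm{TP}_2$ property is preserved by diagonal scalings, entrywise products and matrix products. For a positive matrix, it suffices to check adjacent minors. The normalized columns of a $\mathrm{TP}_2$ matrix increase in stochastic order, as do its normalized rows.

Suppose the current factors are $\mathrm{TP}_2$. Then $H_k(i)$ is nonincreasing in $k$. The matrix $R\operatorname{diag}(1/h)T^{\mathrm T}$ is $\mathrm{TP}_2$, so $\bar p_k$ increases stochastically in $k$. By (5),
$$d_{ik}:=\beta_{i,k+1}-\beta_{ik}\ge0.$$
Equation (2) gives
$$\Lambda_{ik}:=\log\frac{Q_{ik}Q_{i+1,k+1}}{Q_{i,k+1}Q_{i+1,k}},\qquad \Lambda^+_{ik}=\Lambda_{ik}+\gamma_s d_{ik}. \tag{12}$$
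So $Q^+$ is $\mathrm{TP}_2$. This used only that $B_{ij}$ is nondecreasing in $j$, a condition that is unchanged by transposing $C$. Hence $R^+$ is $\mathrm{TP}_2$ too.

Finally,
$$M^+_{kl}-M^+_{k+1,l}=\sum_i\big(H^+_k(i)-H^+_{k+1}(i)\big)(Bp^+_l)_i$$
is nondecreasing in $l$. Thus $\exp(-\gamma'_sM^+)$ and $T^+$ are $\mathrm{TP}_2$.

At every iterate, $H_k(i)$ and $\beta_{ik}$ are oppositely ordered in $k$. Therefore
$$\langle C,P-ab^{\mathrm T}\rangle=\sum_i\operatorname{Cov}_{k\sim g}\big(H_k(i),\beta_{ik}\big)\le0 ,$$
which proves the cost comparison in the theorem.

### B.2 The gradient is monotone up to summable errors

**Lemma B.1.** *At step $s$ one can write $G_{ik}=\alpha_i+v_k+D_{ik}$, where $v$ is nondecreasing, $v$ and $D$ are bounded uniformly in $s$, and*
$$\max_k\sum_iq_k(i)|D_{ik}|\le\epsilon_s,\qquad \sum_s\epsilon_s<\infty .$$

*Proof.* Put $A^j_{ik}=\mathbf 1[i\le j]-H_k(j)$. This is a function of $i$ plus a nondecreasing function of $k$. It satisfies
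$$\sum_iq_k(i)|A^j_{ik}|=2H_k(j)\big(1-H_k(j)\big).$$
By (11),
$$G_{ik}=\sum_j\beta_{j1}A^j_{ik}+\sum_{j,l}d_{jl}\,\mathbf 1[k>l]\,A^j_{ik}.$$
The first sum already has the form $\alpha_i+v_k$.

Fix $(j,l)$. All $\Lambda_{il}$ are nonnegative, so for $i\le j<i'$ we have
$$q_l(i')q_{l+1}(i)\le e^{-\Lambda_{jl}}q_l(i)q_{l+1}(i').$$
Summing gives $(1-H_l(j))H_{l+1}(j)\le e^{-\Lambda_{jl}}$. At least one of the following cases therefore applies.

- We have $H_k(j)\le e^{-\Lambda_{jl}/2}$ for all $k>l$. Put the whole $(j,l)$ term into $D$.
- We have $1-H_k(j)\le e^{-\Lambda_{jl}/2}$ for all $k\le l$. Put $d_{jl}A^j_{ik}$ into $\alpha_i+v_k$, and put $-d_{jl}\mathbf 1[k\le l]A^j_{ik}$ into $D$.

This gives the decomposition with $\epsilon_s=2\sum_{j,l}d_{jl}e^{-\Lambda_{jl}/2}$. By (12) and the bounds on $\gamma_s$ and $d_{jl}$,
$$d_{jl}\,e^{-\Lambda_{jl}/2}=O\Big(\int_{\Lambda_{jl}}^{\Lambda^+_{jl}}e^{-x/2}\,dx\Big).$$
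For fixed $(j,l)$, these integrals sum over $s$ to at most $2$. ∎

### B.3 The factor $Q$ converges

Fix a step and write $\gamma=\gamma_s$, $\kappa=\gamma\tau$ and $z=\gamma v+\kappa w$. By Lemmas A.1 and B.1, $z=O(1)$.

Equation (2) says that $Q^+_{ik}\propto Q_{ik}e^{-z_k-\gamma D_{ik}}$. Summing over $i$ gives $w=-z+\Phi_D(z)$, where
$$\Phi_D(z)_k=\log\sum_i\frac{q_k(i)\,e^{-\gamma D_{ik}}}{\sum_l(Q_{il}/a_i)\,e^{-z_l-\gamma D_{il}}}.$$
Thus
$$(1+\kappa)z=\gamma v+\kappa\,\Phi_D(z). \tag{13}$$

The map $\Phi_0$ preserves the coordinatewise order and commutes with adding constants. It is therefore $1$-Lipschitz for $\|\cdot\|_\infty$.

It also maps nondecreasing vectors to nondecreasing vectors. If $z$ is nondecreasing, the denominator is nonincreasing in $i$, because the rows of $Q$ increase stochastically. The average of its reciprocal under $q_k$ is then nondecreasing in $k$.

By the contraction principle, the equation $(1+\kappa)z^0=\gamma v+\kappa\Phi_0(z^0)$ has a nondecreasing solution $z^0$.

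Lemma B.1 gives $\sum_lQ_{il}|D_{il}|\le\epsilon_s$ for every $i$. Since $z$ and $D$ are bounded, it follows that $\|\Phi_D(z)-\Phi_0(z)\|_\infty=O(\epsilon_s)$. Subtracting the equation for $z^0$ from (13) yields
$$\|z-z^0\|_\infty\le\kappa\|\Phi_D(z)-\Phi_0(z)\|_\infty=O(\epsilon_s).$$

Up to $O(\epsilon_s)$, each row of $Q^+$ is thus obtained by multiplying the row of $Q$ by the nonincreasing weights $e^{-z_k^0}$ and renormalizing. Such a reweighting cannot decrease any initial partial sum. Hence
$$\sum_{k\le l}Q^+_{ik}\ \ge\ \sum_{k\le l}Q_{ik}-O(\epsilon_s)\qquad\text{for all } i,l .$$
A bounded sequence with summable decreases converges. So $Q$ converges.

### B.4 Identification of the limit

Let $k<l$ both have positive limiting mass. Let $i$ be the smallest index in the support of $\lim q_l$. By (11),
$$G_{il}-G_{ik}=\sum_j\beta_{jk}\big(H_k(j)-H_l(j)\big)+\sum_j(\beta_{jl}-\beta_{jk})\big(\mathbf 1[i\le j]-H_l(j)\big).$$
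In the second sum, the terms with $j\ge i$ are nonnegative, and those with $j<i$ tend to zero. If $\lim q_k\ne\lim q_l$, the first sum is eventually bounded below by a positive constant.

Since $w_k,w_l\to0$, equation (2) would then force $Q_{il}\to0$. This contradicts the choice of $i$. All clusters of positive limiting mass therefore have the same limit, which must be $a$. Consequently,
$$P-ab^{\mathrm T}=\sum_kg_k(q_k-a)\bar p_k^{\mathrm T}\to0 .$$
This proves (a).

For (b), take $K,X,Y,u$ as in the first step of the proof of Lemma A.2, and put $\bar y_k=\mathbb E[Y\mid K=k]$. The function $u$ is a minimum of parabolas with vertices $\bar y_k\ge y_1$. It is therefore strictly decreasing on $(-\infty,y_1]$.

Suppose $\bar y_k<\bar y_l$. By Proposition 3.2, every point of cluster $k$ is at most every point of cluster $l$. Since $u$ has mean zero on both clusters, both are the point mass at the unique zero of $u$ in $(-\infty,y_1]$.

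If the $\bar y_k$ were not all equal, this would apply to every surviving cluster, contradicting $n\ge2$. Hence $\mathbb E[Y\mid K]$ is constant and $\operatorname{Cov}(X,Y)=0$. The quadratic cost is then that of the independent coupling. ∎

## C Proof of non-stationarity

We prove Theorem 4.2. All constants in $O(\cdot)$ are absolute; in particular, they do not depend on $\gamma$ or $\tau$. We take $\varepsilon$ smaller than finitely many absolute constants.

### C.1 An invariant region

Put $\ell=\kappa\log9+2\log(1/\varepsilon)$. Let $\mathcal U$ be the set of positive feasible triples satisfying
$$S_{112},\ S_{221},\ S'_{112},\ S'_{221}\ \ge\ \ell,\qquad T_{11}T_{22}\le\varepsilon^2\,T_{12}T_{21}.$$

On $\mathcal U$, the inequality $g_1\le0.9$ implies $Q_{12}\le\varepsilon^2$, and hence $g_2\le0.9$. Likewise, $g_2\le0.9$ implies $Q_{21}\le\varepsilon^2$, and hence $g_1\le0.9$. One of the two premises always holds. So $Q_{12},Q_{21}\le\varepsilon^2$, and the same is true of $R$.

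Write the third rows of $Q$ and $R$ as $\varepsilon(1+x,1-x)$ and $\varepsilon(1+y,1-y)$, with $x,y\in(-1,1)$. Up to $O(\varepsilon^2)$,
$$g_1=\tfrac13+\varepsilon(x-\tfrac12),$$
$$q_1=\delta_1+3\varepsilon(1+x)(\delta_3-\delta_1),\qquad q_2=\delta_2+\tfrac32\varepsilon(1-x)(\delta_3-\delta_2).$$
The same formulas hold for $h_1,p_1,p_2$ with $y$ in place of $x$. In particular, all inner marginals exceed $1/4$.

We also have $T_{22}\ge g_2-h_1\ge1/4$ and $T_{12}T_{21}\le1/4$, so $T_{11}\le\varepsilon^2$. Up to $O(\varepsilon^2)$, it follows that
$$\bar p_1=p_2,\qquad \bar p_2=\omega p_1+(1-\omega)p_2,\qquad \omega=\frac{h_1}{g_2}=\frac12+\frac38\varepsilon(2x+4y-3).$$
The formulas for the other side follow by exchanging $(q,x)$ with $(p,y)$.

Substituting (6) into (1) gives, up to $O(\varepsilon)$,
$$G_{12}-G_{11}=\tfrac{13}2,\qquad G_{21}-G_{22}=1,\qquad G'_{12}-G'_{11}=\tfrac12,\qquad G'_{21}-G'_{22}=7 .$$
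By (3), the first four inequalities defining $\mathcal U$ are preserved. The expansions of $q_k$ and $p_l$ then hold at the next iterate, so
$$M^+_{11}+M^+_{22}-M^+_{12}-M^+_{21}=15+O(\varepsilon)>0 .$$
The cross-ratio $T_{11}T_{22}/(T_{12}T_{21})$ therefore decreases. Thus $\mathcal U$ is invariant.

### C.2 Reduction to a planar system

For the third rows, the same substitution gives, up to $O(\varepsilon^2)$,
$$\begin{aligned}
G_{31}&=1+\varepsilon(-3x+18y-21),& G_{32}&=1+\varepsilon(3x+\tfrac32y-21),\\
G'_{31}&=-3+\varepsilon(9y+9),& G'_{32}&=-3+\varepsilon(\tfrac32x+6y+9).
\end{aligned}$$
Hence
$$\begin{pmatrix}G_{32}-G_{31}\\ G'_{32}-G'_{31}\end{pmatrix}=\frac{3\varepsilon}2\,J\begin{pmatrix}x\\y\end{pmatrix}+O(\varepsilon^2),\qquad J=\begin{pmatrix}4&-11\\1&-2\end{pmatrix}. \tag{14}$$

Let $Z=2+\frac92\kappa\varepsilon$ and $\lambda=1-2/Z\in[0,1)$. Define $\zeta=(\xi,\eta)$ by
$$\xi=\frac{S_{312}+\kappa(\log2+\frac94\varepsilon)}Z,\qquad \eta=\frac{S'_{312}+\kappa(\log2+\frac94\varepsilon)}Z .$$
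Since $\log(2g_1/g_2)=\frac92\varepsilon(x-\frac12)+O(\varepsilon^2)$, we have
$$\xi=(1-\lambda)\operatorname{artanh}x+\lambda x+O(\varepsilon),$$
and likewise for $\eta$ and $y$.

Let $\sigma:\mathbb R\to(-1,1)$ be the inverse of $x\mapsto(1-\lambda)\operatorname{artanh}x+\lambda x$. It is odd, increasing and $1$-Lipschitz, and
$$\tanh\xi\le\sigma(\xi)\le\xi\qquad(\xi\ge0). \tag{15}$$
Applying $\sigma$ coordinatewise, we have $(x,y)=\sigma(\zeta)+O(\varepsilon)$. By (3) and (14),
$$\zeta^+=\zeta+\theta\big(J\sigma(\zeta)+O(\varepsilon)\big),\qquad \theta=\frac{3\gamma\varepsilon}{2Z}\in(0,\varepsilon). \tag{16}$$

### C.3 A trapping annulus

Let $V(\zeta)=(\xi-3\eta)^2+2\eta^2$. Direct calculation gives $\langle\nabla V(\zeta),J\zeta\rangle=2V(\zeta)$. By (15), $\sigma(\zeta)=\zeta+O(|\zeta|^3)$. There is therefore an absolute constant $v_0\in(0,1)$ such that
$$\langle\nabla V(\zeta),J\sigma(\zeta)\rangle\ge V(\zeta)\qquad\text{whenever } V(\zeta)\le4v_0 .$$

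We claim that
$$\mathcal A=\big\{\zeta:\ |\eta|\le2,\quad |2\xi-11\eta|\le25,\quad V(\zeta)\ge v_0\big\}$$
is invariant under (16). Each step has length $O(\varepsilon)$, so it suffices to check the direction of motion in a fixed layer along each boundary.

- If $1\le\eta\le2$, then $\eta^+-\eta\le\theta(1-2\tanh1+O(\varepsilon))<0$. The case $-2\le\eta\le-1$ is symmetric.
- If $24\le2\xi-11\eta\le25$, then $\xi\ge1$. The increment of $2\xi-11\eta$ is $\theta(-3\sigma(\xi)+O(\varepsilon))<0$. The opposite boundary is symmetric.
- If $v_0\le V(\zeta)\le4v_0$, convexity gives $V(\zeta^+)\ge V(\zeta)+\theta(v_0-O(\varepsilon))>V(\zeta)$.

This proves the claim.

On $\mathcal A$, inequality (15) bounds $|\sigma(\zeta)|$ below by a positive absolute constant. Since $\det J=3$, equation (16) gives $|\zeta^+-\zeta|\ge c\,\theta$ at every step, for an absolute $c>0$.

Because $\mathcal A$ is bounded, $x$ and $y$ stay in a compact subinterval of $(-1,1)$, which may depend on $\kappa$. With the inner marginals also bounded below, $\zeta$ is a Lipschitz function of $(Q,R)$ along the run. Hence $\inf_s\Delta_s>0$ for every run that starts in $\mathcal U$ with $\zeta\in\mathcal A$.

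### C.4 Initialization

Take $x=y=\frac12$. Choose $Q_{12}=Q_{21}$, $R_{12}=R_{21}$ and $T_{11}$ positive and sufficiently small. Then $g=h=(\frac13,\frac23)$ and $\xi=\eta\in[0.5,0.55]$. Thus $V(\zeta)=6\xi^2>v_0$ and $|2\xi-11\eta|<5$.

All inequalities defining $\mathcal U$ and $\mathcal A$ hold strictly. They therefore hold on a relatively open set of feasible initializations.

Finally, split the second column of $Q$ and of $R$ into two equal halves, and split the second row and column of $T$ accordingly. This duplicates the corresponding clusters and gradients, so it commutes with the FRLC update. The resulting rank-three run starts with uniform inner marginals. They remain $\frac13+O(\varepsilon)$, and again $\inf_s\Delta_s>0$. ∎
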